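# From Selection to Averaging: Phase Transitions of Fourier Series Estimators for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a well-chosen truncation level gives the Fourier least squares estimator of a periodic mean function the same sparse-to-dense phase transition as the B-spline estimator, when the design density is only bounded above and away from zero. First, we prove two laws for weighted Fourier projections. They hold up to logarithmic factors, in the worst case over densities with a given ratio of bounds. Selecting the best of $R\le K$ consecutive levels starting at $K$ is as unstable in sup-norm as projecting at degrees up to $K/\sqrt R$. Averaging these levels is as unstable as projecting at degrees up to $K/R$. Then, we construct one density and one mean function whose bias is polynomially inflated at every level. The supremum of this loss over all admissible densities is a quarter of a derivative. For a mean of smoothness $q>1$, Gaussian errors and suitably Hölder trajectories, the $\sqrt n$ rate under the best selection therefore begins, in the worst case, at about $n^{2/(4q-1)}$ observations per curve rather than $n^{1/(2q)}$. As an extension, we show in the same model that averaging the fits restores the B-spline boundary and the oracle property for every admissible density.

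## 1 Introduction

Estimating the mean function is usually the first step in the analysis of functional data. One observes $n$ random curves with noise, the $i$-th at $N_i$ random points, and pools the observations in a nonparametric smoother.

The accuracy of the smoother depends on the average sampling frequency $\bar N$. For a mean of smoothness $q$, the rate changes from nonparametric to parametric near $\bar N=n^{1/(2q)}$; see Cai and Yuan (2011), Zhang and Wang (2016), and, for sup-norm optimality under synchronous designs, Berger et al. (2023). Cai and Hu (2024) showed that simultaneous confidence bands (SCBs) based on B-splines pass through the same boundary, for any design density bounded above and away from zero. They obtained this boundary for orthogonal series as well, provided that the Lebesgue constant of the population projection grows at most like a power of a logarithm. For the Fourier basis, they recorded this condition under the uniform design.

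For splines and wavelets, two-sided bounds on the density keep the Lebesgue constant bounded; see Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015). For the Fourier basis, the question is tied to Steklov's problem on the growth of orthogonal polynomials; see Rakhmanov (1979) and Aptekarev et al. (2016). Denisov (2018) proved that a weight bounded on both sides can produce polynomial growth at a prescribed degree. The recent preprint arXiv:2612.22499 gives another instability under a bounded change of measure, with feature spaces and laws that vary with the dimension.

However, the counterexamples known to us concern a prescribed degree or a subsequence of degrees. In practice the smoothing parameter is chosen from the data, for instance by BIC in Cai and Hu (2024), and a selection rule might avoid the bad degrees. This raises the question studied here: *can the choice of the truncation level restore the B-spline phase transition, and if not, how much does it recover?*

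We show that selection recovers exactly half of the loss, on the scale of exponents. Theorem 1 states that, in the worst case and up to logarithms, selecting among $R$ consecutive levels is worth as much as averaging over $\sqrt R$ of them. Theorem 2 gives a single density and a single mean function for which every level is bad, together with a matching upper bound. The density can be arbitrarily close to uniform in sup-norm, although it is very irregular. Theorem 3 turns this into a lower bound for every selection rule, including one that knows the true mean, in a periodic model with Gaussian errors and Hölder trajectories. Theorem 4 shows that averaging removes the loss in that model. To our knowledge, the selection law and the lower bound at all levels are new. The boundedness of long averages, on which Theorem 4 rests, is an idea of Freud (1952).

Section 2 presents the two laws and the phase transition under selection. Section 3 treats the averaged estimator, Section 4 discusses implementation, and Section 5 concludes. All proofs are in the Supplementary Material.

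## 2 Main results

### 2.1 Notations

Functions on $[0,1]$ are identified with their 1-periodic extensions. Write $e_j(x)=e^{2\pi \mathrm{i}jx}$, and let $\hat g(j)$ be the Fourier coefficients of $g$. Let $\mathcal V_k$ be the span of $\{e_j:|j|\le k\}$, with $\mathcal V_k=\{0\}$ for $k<0$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. A subscript $w$ refers to $L^2(w\,dx)$.

For $q=r+\mu$, with an integer $r\ge0$ and $\mu\in(0,1]$, let $\mathcal H^q$ be the space of real periodic functions with finite norm
$$\|g\|_{(q)}=\|g\|_\infty+\sup_{x\ne y}\frac{|g^{(r)}(x)-g^{(r)}(y)|}{|x-y|^{\mu}}.$$
For a fixed $T>1$, let $\mathcal F_T$ be the set of densities with $\sup f\le T\inf f$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $T$ and on fixed features of the model, but never on degrees or sample sizes.

### 2.2 Fourier series estimator

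Consider the model
$$Y_{ij}=m(X_{ij})+\chi_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le N_i. \tag{2.1}$$
The design points, the centered i.i.d. trajectories $\chi_i=\sum_l\xi_{il}\phi_l$ and the errors are mutually independent. The $X_{ij}$ are i.i.d. with density $f$. Put $M=\sum_iN_i=n\bar N$. The Fourier series estimator at level $k\ge1$ is any real minimizer
$$\hat m_k\in\arg\min_{g\in\mathcal V_k}\sum_{i=1}^n\sum_{j=1}^{N_i}\{Y_{ij}-g(X_{ij})\}^2 .$$
This is the series estimator of Cai and Hu (2024) with $J_n=2k+1$ Fourier basis functions.

Its population version is the orthogonal projection $\Pi_k=\Pi_k^f$ of $L^2(f)$ onto $\mathcal V_k$. The Lebesgue constant $\Lambda_k(f)$ is the norm of $\Pi_k$ on $L^\infty$. Our benchmark is the worst case at a prescribed level,
$$S(t)=\max_{0\le k\le t}\ \sup_{f\in\mathcal F_T}\Lambda_k(f),\qquad t\ge0 .$$
Throughout, $0<\gamma_-\le\gamma_+\le1/2$ are any exponents such that
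$$t^{\gamma_-}\lesssim S(t)\lesssim t^{\gamma_+},\qquad t\ge1. \tag{2.2}$$
Section S.1 derives the following choices from results of Denisov and Nazarov.

- For every $T>1$, one can take $\gamma_+=1/2$ and some $\gamma_->0$.
- As $T\to\infty$, one can take $\gamma_-=1/2-O(T^{-1/4})$.
- As $T\downarrow1$, one can take both exponents of order $T-1$.

### 2.3 Selection and averaging of projections

For integers $K\ge2$ and $1\le R\le K$, define
$$\mathrm{Sel}(K,R)=\sup_{f\in\mathcal F_T}\sup_{\|g\|_\infty\le1}\ \min_{K\le k<K+R}\|\Pi_kg\|_\infty,$$
$$\mathrm{Ave}(K,R)=\sup_{f\in\mathcal F_T}\sup_{\|g\|_\infty\le1}\Big\|\frac1R\sum_{k=K}^{K+R-1}\Pi_kg\Big\|_\infty .$$
In the first quantity, the level may depend on both the density and the function.

**Theorem 1.** *For every $T>1$, $K\ge2$ and $1\le R\le K$,*
$$\frac{S(K/\sqrt R)}{\log^3K}\lesssim \mathrm{Sel}(K,R)\lesssim S(K/\sqrt R)\log^2K, \tag{2.3}$$
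$$\frac{S(K/R)}{\log^2K}\lesssim \mathrm{Ave}(K,R)\lesssim S(K/R)\log^2K. \tag{2.4}$$
*Moreover, $\mathrm{Ave}(K,K)\lesssim1$.*

The last assertion is the trigonometric form of Freud's (1952) theorem on strong summability. For the uniform density, Nikol'skii (1940) showed that the norm of the average is of order $1+\log(K/R)$. Relation (2.4) is a weighted counterpart of his formula.

The square root in (2.3) comes from a packing constraint. Altering the density on an arc of length $1/P$ can spoil about $P$ consecutive levels, as badly as in a problem of degree $K/P$. There is room for $P$ such arcs, so about $P^2$ levels can be spoiled at once. The upper bound shows that no density does substantially worse.

The next theorem fixes the density and the function once and for all.

**Theorem 2.** *Let $T>1$ and $q>0$.*

*(1) For every $f\in\mathcal F_T$, $m\in\mathcal H^q$ and $K\ge2$,*
$$\min_{K\le k<2K}\|\Pi_km-m\|_\infty\lesssim\|m\|_{(q)}\,K^{-q}S(\sqrt K)\log^2K .$$

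*(2) There exist $f_*\in\mathcal F_T$ and $m_*\in\mathcal H^q$ such that, for every $k\ge1$,*
$$\|\Pi^{f_*}_km_*-m_*\|_\infty\gtrsim\frac{k^{-q}S(\sqrt k)}{\log^5(k+1)} .$$

By (2.2), the best level loses between $\gamma_-/2$ and $\gamma_+/2$ derivatives in the worst case. The loss is positive for every $T>1$, is of order $T-1$ near the uniform design, and tends to $1/4$ as $T\to\infty$.

In particular, $\Lambda_k(f_*)$ grows polynomially along the whole sequence of levels. The logarithmic growth condition in Corollary 2 of Cai and Hu (2024) thus cannot be deduced from bounds on the density, even along a subsequence. Irregularity is essential here. For a positive, periodic and Hölder continuous density, Theorem 12.1.3 of Szegő (1975) and the Christoffel–Darboux formula give $\Lambda_k=O(\log k)$.

### 2.4 Phase transition under selection

We use the following assumptions.

- **(A1)** $m\in\mathcal H^q$ for some $q>1$.
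- **(A2)** $f\in\mathcal F_T$ for some $T>1$.
- **(A3)** The $\epsilon_{ij}$ are i.i.d. $N(0,1)$, and $\sigma(\cdot)$ is bounded above and away from zero.
- **(A4)** The $\phi_l$ are periodic, $\sum_l\|\phi_l\|_{(1/2)}<\infty$, $\mathbb E\xi_{il}=0$ and $\sup_l\mathbb E\xi_{il}^4<\infty$.
- **(A5)** The $N_i\ge1$ are nonrandom and $\sum_iN_i^2=O(n\bar N^2)$.

Assumptions (A1), (A2) and (A5) appear in Cai and Hu (2024), who also require periodicity for the Fourier basis. Assumption (A3) is stronger than their moment condition. Assumption (A4) is their condition (B1) with Hölder exponent $1/2$, together with fourth moments. It allows $\chi_i\equiv0$, so ordinary nonparametric regression is included.

Write $\rho_M(\beta)=M^{-\beta/(2\beta+1)}$ and $\beta_\pm=q-\gamma_\pm/2$.

**Theorem 3.** *Suppose that (A1)–(A5) hold and $n\to\infty$.*

*(1) We have*
$$\inf_{k\ge1}\|\hat m_k-m\|_\infty=O_p\big\{\rho_M(\beta_+)\log^2M+n^{-1/2}\big\}.$$

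*(2) If $(f,m)=(f_*,m_*)$ and $\rho_M(\beta_-)\ge n^{-1/2}\log M$, then for some $c>0$,*
$$\mathbb P\Big\{\inf_{k\ge1}\|\hat m_k-m\|_\infty\ge c\,\rho_M(\beta_-)\log^{-3}M\Big\}\to1 .$$

The infimum is inside the probability. Part (2) therefore applies to BIC, cross-validation, Lepski's method and every other choice of level. For $N_i\equiv1$, it shows that Fourier least squares can miss the uniform rate of Stone (1982) by a power of $n$, however it is tuned.

**Corollary 1.** *Suppose that (A1)–(A5) hold.*

*(1) If $\bar N\gtrsim n^\kappa$ with $\kappa>1/(2q-\gamma_+)$, then $\sqrt n\inf_k\|\hat m_k-m\|_\infty=O_p(1)$. This holds for every $T$ when $\kappa>2/(4q-1)$.*

*(2) If $\bar N\lesssim n^\kappa$ with $0\le\kappa<1/(2q-\gamma_-)$, and $(f,m)=(f_*,m_*)$, then $n^{1/2-\delta}\inf_k\|\hat m_k-m\|_\infty\to\infty$ in probability for some $\delta>0$. Every $\kappa<2/(4q-1)$ is covered by taking $T$ large.*

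Over all densities allowed by (A2), the boundary exponent is thus exactly $2/(4q-1)$. For $q=2$, the familiar boundary $n^{1/4}$ becomes $n^{2/7}$.

## 3 Extension to averaged series estimators

Theorem 1 suggests keeping all the fits in a dyadic range. Define
$$\tilde m_K=\frac1K\sum_{k=K}^{2K-1}\hat m_k,\qquad \bar\eta=m+\bar\chi,\qquad \bar\chi=\frac1M\sum_{i=1}^nN_i\chi_i .$$
Here $\bar\eta$ is the infeasible estimator, based on complete error-free trajectories, in the oracle property of Cai and Hu (2024).

**Theorem 4.** *Under (A1)–(A5), for $2\le K\le M^{1/2}/(2\log M)$,*
$$\|\tilde m_K-\bar\eta\|_\infty=O_p\Big\{K^{-q}+\Big(\frac{K\log M}{M}\Big)^{1/2}+(nK)^{-1/2}\Big\}.$$
*For $K\asymp(M/\log M)^{1/(2q+1)}$, it follows that*
$$\|\tilde m_K-m\|_\infty=O_p\big\{(\log M/M)^{q/(2q+1)}+n^{-1/2}\big\},$$
*and that $\sqrt n\|\tilde m_K-\bar\eta\|_\infty=o_p(1)$ whenever $\bar N\gg n^{1/(2q)}\log n$.*

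Let $\mathcal G$ be the centered Gaussian process with the covariance of $\chi_1$. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\mathcal G\|_\infty$, where $0<\alpha<1$.

**Corollary 2.** *Suppose that (A1)–(A4) hold, $\chi_1$ is not almost surely zero, and $N_i\equiv N\asymp n^\kappa$ with $\kappa>1/(2q)$.*

*(1) For $K\asymp(M/\log M)^{1/(2q+1)}$, the SCB $\tilde m_K\pm n^{-1/2}Q_{1-\alpha}$ has coverage tending to $1-\alpha$.*

*(2) Suppose also that $\kappa<1/(2q-\gamma_-)$ and $(f,m)=(f_*,m_*)$. Every SCB centered at $\hat m_{\hat k}$, with arbitrary $\hat k$ and maximal half-width $O_p(n^{-1/2}\log^cn)$ for some fixed $c$, has coverage tending to zero.*

In this range of sampling frequencies, the same data are dense for the average of the fits and sparse for each individual fit.

## 4 Implementation

The spaces $\mathcal V_k$ are nested, so one QR decomposition of the largest design matrix gives all the fits. With $\hat m_{-1}=0$ and $\hat m_0$ the pooled sample mean,
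$$\tilde m_K=\sum_{l=0}^{2K-1}\min\{1,\,2-l/K\}\,(\hat m_l-\hat m_{l-1}).$$
The taper acts on the empirically orthogonalized basis, and no estimate of $f$ is needed. If a single level is required, one can take
$$\hat k\in\arg\min_{K\le k<2K}\|\hat m_k-\tilde m_K\|_\infty,\qquad K=\lceil M^{1/(2\beta_++1)}\rceil .$$

**Theorem 5.** *Under (A1)–(A5), $\|\hat m_{\hat k}-m\|_\infty=O_p\{\rho_M(\beta_+)\log^2M+n^{-1/2}\}$.*

The choice $\gamma_+=1/2$ is always allowed, so this rule needs $q$ but not $T$.

## 5 Concluding remark

When the design density is only bounded on both sides, the phase transition of the Fourier series estimator depends on how its levels are used. In the worst case, selection halves the exponent of the Lebesgue constant, while averaging over a dyadic range removes it. The two laws are expressed through $S$, whose exact growth for fixed $T$ we neither need nor determine. Any bound on $S$ transfers to selection and averaging.

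The logarithmic factors have not been optimized. Our SCB for the averaged estimator is confined to the dense regime and treats its quantile as known. A feasible SCB in the sparse regime, and analogous laws for Legendre and tensor-product bases, remain to be developed.

## Supplementary Material

### S.1 Preliminaries

Multiplying $f$ by a constant does not change $\Pi_k$. In Sections S.1–S.4 we therefore work with *weights*, meaning measurable periodic $w$ with $1\le w\le T$.

The projection $\Pi_k^w$ has a real kernel, and $\Pi_k^wv=0$ if and only if $\widehat{wv}(j)=0$ for $|j|\le k$. Since $\|u\|_\infty\le\sqrt{2k+1}\,\|u\|_2$ on $\mathcal V_k$,
$$1\le\Lambda_k(w)\le\sqrt{T(2k+1)}. \tag{S.1}$$
We use the classical inequalities of Jackson, Bernstein and Nikol'skii; see DeVore and Lorentz (1993).

*Justification of (2.2).* Let $\Phi_d$ be the monic orthogonal polynomial of degree $d$ on the unit circle for the weight $w$. Theorem 3.1 of Denisov (2018, arXiv numbering) states that $\sup_w\|\Phi_d\|_\infty\gtrsim d^{a}$. Here $a=c_1(T-1)$ for $1<T\le2$ and $a=1/2-c_2T^{-1/4}$ for $T>2$, with absolute constants $c_1,c_2>0$. Now
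$$e_{-k}(x)\,\Phi_{2k+1}(e_1(x))=(e_{k+1}-\Pi_ke_{k+1})(x),$$
so $\|\Phi_{2k+1}\|_\infty\le1+\Lambda_k(w)$. Since $S$ increases with $T$, this gives the stated choices of $\gamma_-$.

The choice $\gamma_+=1/2$ follows from (S.1). For $T$ near one, we use Nazarov's argument from Section 2 of Denisov (2018). The unweighted projection $\Pi_k^1$ has norm at most $Cp$ on $L^p$ for $p\ge2$, and
$$\Pi_kg=\Pi_k^1(wg)-\Pi_k^1\{(w-1)\Pi_kg\}.$$
For $p=1/\{2C(T-1)\}$, this gives $\|\Pi_kg\|_p\lesssim\|g\|_\infty$. Nikol'skii's inequality then allows $\gamma_+=1/p$.

*A change of scale.* Given $K\ge2$, put
$$s=\lceil3\log_2K\rceil,\qquad \psi(x)=\Big\{\frac{\sin 2\pi x}{2\pi x}\Big\}^s,\quad x\in\mathbb R .$$
The Fourier transform $\hat\psi$ is the $s$-fold convolution of the uniform density on $[-1,1]$. It vanishes outside $(-s,s)$, takes values in $[0,1/2]$, and is $1/4$-Lipschitz. Also $\pi^{-s}\le2^{-s}\le K^{-3}$.

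For an integer $b\ge1$, a real $L>0$ and a bounded periodic $v$, define the periodic function
$$\mathcal E_{b,L}v(x)=\sum_{l\in\mathbb Z}\psi\{b(x+l)\}\,v\{L(x+l)\}.$$
This operator combines two familiar ideas for orthogonal polynomials: dilating the weight, known as sieving, and localizing it to an arc, as in Appendix B of Aptekarev et al. (2016).

**Lemma S.1.** *Write $\mathcal E=\mathcal E_{b,L}$.*

*(a) $\widehat{\mathcal Ev}(j)=b^{-1}\sum_i\hat v(i)\hat\psi\{(j-iL)/b\}$. In particular, if $v\in\mathcal V_\nu$, then $\mathcal Ev$ is a trigonometric polynomial of degree less than $\nu L+sb$.*

*(b) $\mathcal Ev(0)=v(0)$, and for $|x|\le1/2$,*
$$\big|\mathcal Ev(x)-\mathbf 1_{\{|x|<1/(2b)\}}\psi(bx)v(Lx)\big|\le4\pi^{-s}\|v\|_\infty .$$
*In particular, $\|\mathcal Ev\|_\infty\le2\|v\|_\infty$.*

*(c) Let $w,w'$ be weights with $w'(x)=w(Lx)$ for $|x|<1/(2b)$. If $\Pi_\nu^wv=0$ and $0\le k\le(\nu+1)L-sb$, then*
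$$\|\Pi_k^{w'}\mathcal Ev\|_\infty\le8T\pi^{-s}\Lambda_k(w')\|v\|_\infty .$$

*Proof.* We have $\widehat{\mathcal Ev}(j)=\int_{\mathbb R}\psi(bx)v(Lx)e_{-j}(x)\,dx$. This gives (a) for trigonometric polynomials. The general case follows from Fejér means and dominated convergence.

For (b), note that $\psi$ vanishes at the nonzero integers and that $|\psi(y)|\le\pi^{-s}|2y|^{-s}$. The omitted terms sum to at most $\pi^{-s}\{1+2\sum_{l\ge1}(2l-1)^{-2}\}\|v\|_\infty$.

In (c), $wv$ has no frequency in $[-\nu,\nu]$. By (a), $\mathcal E(wv)$ has none in $[-k,k]$, so $\Pi_k^{w'}\{\mathcal E(wv)/w'\}=0$. By (b), $\|\mathcal Ev-\mathcal E(wv)/w'\|_\infty\le8T\pi^{-s}\|v\|_\infty$. ∎

### S.2 Upper bounds in Theorem 1

The first lemma bounds a projection by a problem of smaller degree and by the frequencies near the cutoff. For integers $P\ge1$ and $j$, put
$$\omega_j=\sum_i\hat\psi(j-i/P)\,e_i,\qquad \theta=1-e_1 .$$
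The properties of $\hat\psi$ give
$$\|\omega_j\|_2^2\le sP,\qquad\|\theta\omega_j\|_2^2\le s/P. \tag{S.2}$$
Let $\mathcal J_k$ be the set of integers $j$ with $\lfloor k/P\rfloor-s<|j|\le\lfloor k/P\rfloor+s$. It has at most $4s$ elements.

**Lemma S.2.** *For every weight $w$, every $\|g\|_\infty\le1$, $0\le k\le2K$ and $P\ge1$,*
$$|\Pi_kg(0)|\lesssim S(k/P)\Big\{1+\sum_{j\in\mathcal J_k}|\langle\Pi_kg,\omega_j\rangle|\Big\}, \tag{S.3}$$
$$\|\Pi_kg\|_\infty\lesssim S(k/P)\Big\{1+s^{3/2}P^{1/2}\|(\Pi_k-\Pi_{k-2sP})g\|_w\Big\}. \tag{S.4}$$

*Proof.* Let $u=\Pi_kg$, $\mathcal E=\mathcal E_{1,1/P}$, $U=\mathcal Eu$ and $\nu=\lfloor k/P\rfloor-s$. Define the weight $w'(x)=w(x/P)$ for $-1/2\le x<1/2$. Write $\Pi'=\Pi_\nu^{w'}$, which is zero if $\nu<0$.

We have $\Pi_k(g-u)=0$ and $\|g-u\|_\infty\lesssim\sqrt K$. Lemma S.1(c) gives $\|\Pi'\mathcal E(g-u)\|_\infty\lesssim S(k/P)$. Since $\|\mathcal Eg\|_\infty\le2$, it follows that $\|\Pi'U\|_\infty\lesssim S(k/P)$.

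By Lemma S.1(a), $U=U_0+U_1$, where $U_0\in\mathcal V_\nu$ and $U_1=\sum_{j\in\mathcal J_k}\langle u,\omega_j\rangle e_j$. Hence
$$U=\Pi'U+U_1-\Pi'U_1 .$$
As $U(0)=u(0)$, this proves (S.3).

For $j\in\mathcal J_k$, every frequency of $\omega_j$ exceeds $k-2sP$ in absolute value. Thus $\langle\Pi_{k-2sP}g,\omega_j\rangle=0$, and (S.2) gives
$$|\langle u,\omega_j\rangle|\le\sqrt{sP}\,\|(\Pi_k-\Pi_{k-2sP})g\|_w .$$
This bound is unchanged when $w$ and $g$ are translated together, so (S.4) follows. ∎

The weighted norm in (S.4) is at most $\sqrt T$. Taking $P=\lceil\lambda\rceil$, we obtain
$$S(t)\lesssim s^{3/2}\lambda^{1/2}S(t/\lambda),\qquad0\le t\le2K,\ \lambda\ge1. \tag{S.5}$$

*Upper bound in (2.3).* The operators $\Delta_l=\Pi_l-\Pi_{l-1}$ are mutually orthogonal projections in $L^2(w)$. By Bessel's inequality,
$$\sum_{k=K}^{K+R-1}\|(\Pi_k-\Pi_{k-2sP})g\|_w^2\le2sP\sum_l\|\Delta_lg\|_w^2\le2sPT .$$
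Take $P=2\lceil\sqrt R\rceil$, so that $k/P\le K/\sqrt R$. Then (S.4) yields
$$\frac1R\sum_{k=K}^{K+R-1}\|\Pi_kg\|_\infty^2\lesssim S(K/\sqrt R)^2\Big(1+\frac{s^4P^2}R\Big)\lesssim s^4S(K/\sqrt R)^2 .$$
The minimum over $k$ is at most the root mean square. ∎

The next lemma is Freud's argument, applied to a general linear functional.

**Lemma S.3.** *For every weight, every $\|g\|_\infty\le1$ and every $\omega\in L^2$,*
$$\sum_{k=K}^{K+R-1}|\langle\Pi_kg,\omega\rangle|\lesssim R^{1/2}\|\omega\|_2+R^{3/2}\|\theta\omega\|_2 .$$

*Proof.* On $[-1/2,1/2]$, write $g=g_0+\theta h$, where $g_0=g\mathbf 1_{\{|x|\le1/R\}}$ and $h=(g-g_0)/\theta$. Since $|\theta(x)|\ge4|x|$, we have $\|g_0\|_w\lesssim R^{-1/2}$ and $\|h\|_w\lesssim R^{1/2}$.

Multiplication by $\theta$ or $\bar\theta$ maps $\mathcal V_k$ into $\mathcal V_{k+1}$. Therefore
$$\Pi_k\theta-\theta\Pi_k=\Pi_k\theta(I-\Pi_k)-(I-\Pi_k)\theta\Pi_k=\Delta_k\theta\Delta_{k+1}-\Delta_{k+1}\theta\Delta_k .$$
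Put $v=\omega/w$, so that $\langle\cdot,\omega\rangle=\langle\cdot,v\rangle_w$. Then
$$|\langle\Pi_kg,\omega\rangle|\le\|g_0\|_w\|v\|_w+\|h\|_w\|\theta v\|_w+2\|\Delta_{k+1}h\|_w\|\Delta_kv\|_w+2\|\Delta_kh\|_w\|\Delta_{k+1}v\|_w .$$
By the Cauchy–Schwarz and Bessel inequalities, the last two terms sum over $k$ to at most $4\|h\|_w\|v\|_w$. ∎

*Upper bound in (2.4).* Take $P=2R$. For $K\le k<K+R$, we have $k/P\le K/R$, and the union of the sets $\mathcal J_k$ has at most $4s+2$ elements. By (S.2) and Lemma S.3, $\sum_k|\langle\Pi_kg,\omega_j\rangle|\lesssim R\sqrt s$ for each $j$. Averaging (S.3) over $k$, and translating, gives $\mathrm{Ave}(K,R)\lesssim s^{3/2}S(K/R)$.

For the last assertion of Theorem 1, take $\omega$ with $\hat\omega(j)=\min\{1,(2-|j|/(2K))_+\}$. Then $\langle u,\omega\rangle=u(0)$ on $\mathcal V_{2K}$, $\|\omega\|_2^2\le8K$ and $\|\theta\omega\|_2^2=1/K$. Lemma S.3 with $R=K$, and translation, give $\mathrm{Ave}(K,K)\lesssim1$. ∎

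### S.3 Lower bounds in Theorem 1

We first show that a Lebesgue constant is nearly attained at a polynomial of comparable degree.

**Lemma S.4.** *For every weight $w$ and $\nu\ge1$, there is a real trigonometric polynomial $g$ of degree $\lesssim\nu$ with $\|g\|_\infty\le1$ and $\|\Pi_\nu g\|_\infty\ge\Lambda_\nu(w)/(2T)$.*

*Proof.* Choose $x_0$ and the real $p\in\mathcal V_\nu$ such that $\Pi_\nu v(x_0)=\int pvw$ for all $v$, and $\int|p|w=\Lambda_\nu(w)$. Let $J\ge0$ be a Jackson kernel of degree at most $D$, with $\int J=1$ and $\int|t|J(t)\,dt\le C/D$. Put $g=J*\operatorname{sign}p$. We have
$$p(x)\operatorname{sign}p(x-t)\ge|p(x-t)|-|p(x)-p(x-t)| .$$
Bernstein's inequality in $L^1$ therefore gives
$$\Pi_\nu g(x_0)\ge\|p\|_1-\frac{CT}D\|p'\|_1\ge\Big(1-\frac{2\pi CT\nu}D\Big)\|p\|_1 .$$
Take $D=\lceil4\pi CT\nu\rceil$ and use $\|p\|_1\ge\Lambda_\nu(w)/T$. ∎

The next lemma places such an example on a short arc. There it affects many consecutive levels, whatever the weight is elsewhere.

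**Lemma S.5.** *Let $P\ge1$ and $k_0\in[K,2K]$ be integers, and suppose that $t=K/(4sP)\ge1$. Let $I$ be an open arc of length $1/P$ with center $x_0$. There are a function $w_I:I\to[1,T]$ and real trigonometric polynomials $g_I,u_I$ of degree $\lesssim K$ such that:*

*(a) $\|g_I\|_\infty\le2$, $|u_I(x_0)|\ge S(t)/(4T)$, and $|g_I|+|u_I|\lesssim K^{-2}$ outside $I$;*

*(b) for every weight $w$ equal to $w_I$ on $I$,*
$$\|\Pi_k^wg_I-u_I\|_\infty\lesssim K^{-2},\qquad k_0\le k\le k_0+sP .$$

*Proof.* We may take $x_0=0$. Choose $1\le\nu\le t$ and a weight $w_0$ with $\Lambda_\nu(w_0)\ge S(t)/2$. Take $g$ from Lemma S.4 and put $u=\Pi_\nu^{w_0}g$. After translating $w_0$, $g$ and $u$, we have $|u(0)|\ge S(t)/(4T)$. Also $\|u\|_\infty\lesssim\sqrt K$ by (S.1).

Put $L=(k_0-sP)/\nu$. Since $sP\le K/4$ and $\nu\le t$, we have $L\ge3sP$. Define
$$w_I(x)=w_0(Lx),\qquad g_I=\mathcal E_{P,L}g,\qquad u_I=\mathcal E_{P,L}u .$$
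The degree bounds and (a) follow from Lemma S.1(a) and (b).

The levels in (b) satisfy $\nu L+sP\le k\le(\nu+1)L-sP$. Thus $u_I\in\mathcal V_k$, and
$$\Pi_k^wg_I-u_I=\Pi_k^w\mathcal E_{P,L}(g-u).$$
By Lemma S.1(c) and (S.1), its sup-norm is $\lesssim K^{-3}\sqrt K\sqrt K$. ∎

Both Sel and Ave are at least one, as $g\equiv1$ shows. We may therefore assume that $K$ is large. We may also assume $t\ge1$ below, because otherwise $S(t)=1$.

*Lower bound in (2.4).* Apply Lemma S.5 with $P=R$ and $k_0=K$. All $R$ projections of $g_I$ are within $O(K^{-2})$ of $u_I$. Hence $\mathrm{Ave}(K,R)\gtrsim S(K/(4sR))$. By (S.5), this is $\gtrsim s^{-2}S(K/R)$. ∎

*Lower bound in (2.3).* Put $P=2s\lceil\sqrt R\rceil$ and $t=K/(4sP)$. Split the $R$ levels into $\lceil R/(sP)\rceil$ groups of at most $sP$ consecutive levels. Assign $s$ arcs of length $1/P$ to each group. Their total length is
$$\frac sP\Big\lceil\frac R{sP}\Big\rceil\le\frac1{4s^2}+\frac1{2\sqrt R}<1, \tag{S.6}$$
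so they can be chosen disjoint. There are at most $P\le K$ of them.

On each arc apply Lemma S.5, with $k_0$ the first level of its group. Let $w=w_I$ on each arc and $w=1$ elsewhere. With independent uniform signs $\varepsilon_I$, set
$$g=\sum_I\varepsilon_Ig_I. \tag{S.7}$$
By Lemma S.5(a), $\|g\|_\infty\le3$ for every choice of signs.

Fix a level $k$. Let $I_1,\dots,I_s$ be the arcs of its group, with centers $x_1,\dots,x_s$. Condition on all other signs, and let $h$ be the corresponding part of (S.7). By Lemma S.5, uniformly in the remaining signs,
$$\Pi_kg(x_i)=\Pi_kh(x_i)+\varepsilon_{I_i}u_{I_i}(x_i)+O(sK^{-2}),\qquad1\le i\le s .$$
For each $i$, at least one value of $\varepsilon_{I_i}$ makes the sum of the first two terms at least $|u_{I_i}(x_i)|$ in absolute value. These $s$ signs are independent. Hence $\|\Pi_kg\|_\infty\ge S(t)/(5T)$ with probability at least $1-2^{-s}$.

Since $R2^{-s}\le K^{-2}<1$, one choice of signs works for all $R$ levels. Thus $\mathrm{Sel}(K,R)\gtrsim S(t)$. By (S.5) with $\lambda\asymp s^2$, this is $\gtrsim s^{-5/2}S(K/\sqrt R)$. The proof of Theorem 1 is complete. ∎

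### S.4 Proof of Theorem 2

(1) Jackson's inequality gives $p\in\mathcal V_K$ with $\|m-p\|_\infty\lesssim K^{-q}\|m\|_{(q)}$. For $k\ge K$, we have $\Pi_km-m=\Pi_k(m-p)-(m-p)$. Apply (2.3) with $R=K$.

(2) For each $j\ge j_0$, perform the last construction with $K=R=2^j$. Denote its parameters by $s_j=3j$ and $t_j\asymp2^{j/2}/j^2$, and the sum (S.7) by $g^{(j)}$. The bounds (S.6) are summable in $j$. For large $j_0$, the arcs of all the constructions can therefore be chosen disjoint.

Let $w=w_I$ on each arc and $w=1$ elsewhere, and put $f_*=w/\int w$. With all signs independent, define
$$m_*=\sum_{j\ge j_0}c_jg^{(j)},\qquad c_j=j^{-2}2^{-jq}.$$
Each $g^{(j)}$ has degree $\lesssim2^j$ and sup-norm at most 3. Bernstein's inequality gives $\|g^{(j)}\|_{(q)}\lesssim2^{jq}$. Hence $m_*\in\mathcal H^q$ for every choice of signs.

Fix $k\in[2^j,2^{j+1})$, and let $I_1,\dots,I_{s_j}$ be the arcs of its group. Condition on all other signs, and let $h$ be the corresponding part of $m_*$. Lemma S.5(b) holds whatever the weight is outside the arc, so
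$$(\Pi_km_*-m_*)(x_i)=(\Pi_kh-h)(x_i)+c_j\varepsilon_{I_i}(u_{I_i}-g_{I_i})(x_i)+O(c_js_j4^{-j}).$$
Here $|(u_{I_i}-g_{I_i})(x_i)|\ge S(t_j)/(4T)-2$, and $S(t_j)\to\infty$ by (2.2). As before, for large $j_0$,
$$\|\Pi_km_*-m_*\|_\infty\ge c_jS(t_j)/(5T)$$
with probability at least $1-2^{-3j}$.

The failure probabilities sum to at most $\sum_{j\ge j_0}4^{-j}<1$. Fix signs for which the inequality holds at every $k\ge2^{j_0}$. By (S.5), $S(\sqrt k)\lesssim j^{5/2}S(t_j)$, which proves the claim for these levels.

In particular, $m_*$ is not a trigonometric polynomial. Its bias is therefore positive at each of the finitely many remaining levels, and these are covered by decreasing the constant. ∎

### S.5 Proofs of the statistical results

By (A4), Minkowski's inequality and (A5),
$$\mathbb E\|\chi_1\|_{(1/2)}^4<\infty,\qquad\mathbb E\|\bar\chi\|_{(1/2)}\le\sum_l\|\phi_l\|_{(1/2)}\,\mathbb E\Big|\frac1M\sum_iN_i\xi_{il}\Big|\lesssim n^{-1/2}.$$
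Jackson's inequality and (S.1) give $\sup_k\|\Pi_kg\|_\infty\lesssim\|g\|_{(1/2)}$. Consequently,
$$\sup_k\|\Pi_k\bar\chi\|_\infty=O_p(n^{-1/2}),\qquad\sup_k\|\Pi_k\bar\eta\|_\infty=O_p(1). \tag{S.8}$$

**Lemma S.6.** *Under (A1)–(A5),*
$$\max_{1\le k\le M^{1/2}/\log M}\Big(\frac{k\log M}M\Big)^{-1/2}\|\hat m_k-\Pi_k\bar\eta\|_\infty=O_p(1).$$

*Proof.* Let $\varphi$ be a real orthonormal basis of $\mathcal V_k$ in $L^2(f)$, written as a vector. Its Euclidean norm satisfies $|\varphi(x)|^2\le T(2k+1)$. Put $\delta_k=(k\log M/M)^{1/2}$ and $\zeta_{ik}=m+\chi_i-\Pi_k\bar\eta$, and define
$$\hat Q_k=\frac1M\sum_{i,j}\varphi(X_{ij})\varphi(X_{ij})^\top,\qquad W_k=\frac1M\sum_{i,j}\varphi(X_{ij})\{\zeta_{ik}(X_{ij})+\sigma(X_{ij})\epsilon_{ij}\}.$$
The matrix Bernstein inequality (Tropp, 2012) and a union bound show that $\|\hat Q_k-I\|_{op}\lesssim\delta_k$ for all $k$ in the range, with probability tending to one. On this event,
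$$\hat m_k-\Pi_k\bar\eta=\varphi^\top\hat Q_k^{-1}W_k .$$

Condition on the trajectories. The summands of $W_k$ are then independent, and the conditional mean of $W_k$ is $\int\varphi(\bar\eta-\Pi_k\bar\eta)f=0$. Let $B_i=1+\sup_k\|\zeta_{ik}\|_\infty$. By (S.8) and (A4), outside an event of arbitrarily small probability and for a large enough $C$,
$$\sum_iN_iB_i^2\le CM,\qquad\max_iB_i\le CM^{1/4}.$$

For a unit vector $a$, we have $\|a^\top\varphi\|_f=1$ and $\|a^\top\varphi\|_\infty\lesssim\sqrt k$. The scalar Bernstein inequality gives, with conditional probability at least $1-M^{-3}$,
$$|a^\top W_k|\lesssim\Big(\frac{\log M}M\Big)^{1/2}+\frac{\sqrt k\,M^{1/4}\log M}M\lesssim\Big(\frac{\log M}M\Big)^{1/2}.$$
Apply this to the coordinate vectors, and to $\varphi(x)/|\varphi(x)|$ at $8k$ equally spaced points. These points control the sup-norm on $\mathcal V_k$ up to a factor of two. A union bound gives $|W_k|+\|\varphi^\top W_k\|_\infty\lesssim\delta_k$ for all $k$ in the range.

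Finally, $\|\varphi^\top(\hat Q_k^{-1}-I)W_k\|_\infty\lesssim\sqrt k\,\delta_k^2\le\delta_k$. ∎

**Proof of Theorem 3.** Note that $\beta_\pm>3/4$. By Lemma S.6 and (S.8), uniformly over $1\le k\le M^{1/2}/\log M$,
$$\big\|(\hat m_k-m)-(\Pi_km-m)\big\|_\infty=O_p\{(k\log M/M)^{1/2}+n^{-1/2}\}. \tag{S.9}$$

(1) Take $K=\lceil M^{1/(2\beta_++1)}\rceil$. Theorem 2(1) and (2.2) give a level in $[K,2K)$ whose bias is $\lesssim K^{-\beta_+}\log^2K$. Then (S.9) yields
$$\min_{K\le k<2K}\|\hat m_k-m\|_\infty=O_p\{\rho_M(\beta_+)\log^2M+n^{-1/2}\}. \tag{S.10}$$

(2) Write $\beta=\beta_-$ and $\rho=\rho_M(\beta)$, and put $k_*=\lfloor M^{1/(2\beta+1)}/\log^6M\rfloor$.

For $k\le k_*$, Theorem 2(2) bounds the bias from below by a multiple of
$$k_*^{-\beta}\log^{-5}M\ge\rho\log^{6\beta-5}M\ge\rho\log^{-1/2}M .$$
The right side of (S.9) is $O_p(\rho/\log M)$ for these levels, so the claim holds for them.

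For $k>k_*$, let $H_k$ be the hat matrix of level $k$. Let $\mathbf Y$ and $\mathbf m$ be the vectors of responses and of values $m(X_{ij})$. The vectors $H_k(\mathbf Y-\mathbf m)$ and $(I-H_k)\mathbf m$ are orthogonal, and the ranges of the $H_k$ are nested. Therefore
$$M\|\hat m_k-m\|_\infty^2\ge|H_k\mathbf Y-\mathbf m|^2\ge|H_k(\mathbf Y-\mathbf m)|^2\ge|H_{k_*}(\mathbf Y-\mathbf m)|^2 .$$

Given the design and the trajectories, $\mathbf Y-\mathbf m$ is Gaussian with covariance at least $(\inf\sigma)^2I$. The matrix $H_{k_*}$ has rank $2k_*+1$ almost surely. By Anderson's (1955) inequality, the last term stochastically dominates $(\inf\sigma)^2$ times a chi-squared variable with $2k_*+1$ degrees of freedom. With probability tending to one, all these levels thus have error $\gtrsim(k_*/M)^{1/2}\asymp\rho\log^{-3}M$. ∎

**Proof of Corollary 1.** We have $(1+\kappa)\beta/(2\beta+1)<1/2$ if and only if $\kappa<1/(2\beta)$, and likewise with both inequalities reversed. Apply Theorem 3 with $2\beta_\pm=2q-\gamma_\pm$. The last sentence of each part follows from the choices of $\gamma_\pm$ in Section 2.2. ∎

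**Proof of Theorem 4.** The operator $\bar\Pi=K^{-1}\sum_{k=K}^{2K-1}\Pi_k$ reproduces $\mathcal V_K$. By Theorem 1, its norm on $L^\infty$ is bounded. Jackson's inequality gives
$$\|\bar\Pi\bar\eta-\bar\eta\|_\infty\lesssim K^{-q}\|m\|_{(q)}+K^{-1/2}\|\bar\chi\|_{(1/2)} .$$
Lemma S.6 gives $\|\tilde m_K-\bar\Pi\bar\eta\|_\infty=O_p\{(K\log M/M)^{1/2}\}$. This proves the first bound.

The others follow by substituting $K$. Indeed, $\|\bar\chi\|_\infty=O_p(n^{-1/2})$, and $\bar N\gg n^{1/(2q)}\log n$ implies $(\log M/M)^{q/(2q+1)}=o(n^{-1/2})$. ∎

**Proof of Corollary 2.** Since $\mathbb E\|\chi_1\|_{(1/2)}^2<\infty$, the central limit theorem of Jain and Marcus (1975) gives $\sqrt n\,\bar\chi\to\mathcal G$ weakly in $C[0,1]$. The norm of a nonzero centered Gaussian element has a continuous distribution. Part (1) now follows from Theorem 4. In part (2), coverage requires $\inf_k\|\hat m_k-m\|_\infty$ to be at most the maximal half-width. By Corollary 1(2), the probability of this event tends to zero. ∎

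**Proof of Theorem 5.** The definition of $\hat k$ and the triangle inequality give
$$\|\hat m_{\hat k}-m\|_\infty\le\min_{K\le k<2K}\|\hat m_k-m\|_\infty+2\|\tilde m_K-m\|_\infty .$$
Apply (S.10) to the first term and Theorem 4 to the second. ∎
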